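# Fuzzy States Are Necessary: Equivalence and an Exponential Memory Gap between Automata and Recurrent Networks with Graded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy finite-state automata (FFAs) can be stably encoded in recurrent neural networks. When the inputs are crisp symbols, fuzzy states are only a convenience, because a deterministic automaton computes the same memberships. We show that they become necessary when the inputs are graded. First, stable recurrent networks of any architecture, FFAs, and digital automata that tolerate input errors approximate the same fuzzy languages, and one sigmoidal neuron per state suffices. Our main theorem says that this cost is unavoidable, up to a polynomial. For every $n$, we construct a Lipschitz fuzzy language over two symbols that a digital automaton computes within $1/n$ using $O(\log n)$ bits. Yet no network with fewer than $n$ state neurons has smaller worst-case error than the constant answer $1/2$. The bound holds for arbitrary continuous updates and arbitrary readouts, with unlimited precision and no noise. Moreover, a stable network of any size that beats the constant answer must at times hold $(n-1)/2$ neurons away from saturation.

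## 1 Introduction

### 1.1 Motivation

Omlin, Giles and Thornber [13] represent the states of an FFA by graded neuron outputs, with one neuron for each state of a transformed automaton. They contrast this with a crisp representation [14], and they leave open which encodings are better. With crisp inputs, nothing forces either fuzziness or a large state. An $N$-state deterministic automaton fits into $\lceil\log_2N\rceil$ saturated neurons if a feedforward network computes the update.

A fuzzy system, however, usually receives its inputs with degrees. A digital device rounds each degree and continues. A network is continuous, so it cannot round. One might expect this to be harmless when the desired output is Lipschitz in the input and some error is allowed. We prove that it can cost exponentially more memory, and that the fuzzy representation is then optimal up to a polynomial.

### 1.2 Background

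Our equivalence theorem combines three known ideas:

- Noise-tolerant recurrent systems behave as finite automata [4, 9].
- A continuous device cannot avoid metastable decisions [10], but it can follow all their resolutions at once [3, 6].
- Finite-state transitions can be programmed into second-order weights [12, 13].

The main contribution is the lower bound. The closest separation we know is the exponential gap between ordinary and hazard-free circuits [8]. That result counts gates operating in Kleene's three-valued logic, and says nothing about the state dimension of general continuous systems.

Topological bounds on continuous encodings are classical [5] and have recently been applied to sequence models [1, 7]. The usual argument finds a high-dimensional ball of distinguishable behaviors, and such a ball also forces a digital device to store many bits. Our digital device has only polynomially many states. We therefore apply the Borsuk–Ulam theorem repeatedly and adaptively. The network's errors accumulate, while the digital device's rounding errors do not.

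### 1.3 Overview of Paper

Section 2 defines the models, and Section 3 proves their equivalence. Section 4 states the main theorem and gives an example. Section 5 solves a combinatorial game, which Section 6 turns into the required automaton. Section 7 concludes.

## 2 Automata and Networks with Graded Inputs

Let $\Sigma$ be a finite alphabet. An input is a symbol with a degree, that is, an element of $U=\Sigma\times[0,1]$. Inputs $(a,x)$ and $(a',x')$ have distance $|x-x'|$ if $a=a'$, and distance $1$ otherwise. For strings of equal length, $\|w-w'\|$ is the largest distance between corresponding inputs. For unequal lengths it is infinite.

A *fuzzy language* is a function $\mu:U^*\to[0,1]$. We write $\operatorname{cl}(x)=\min(1,\max(0,x))$.

**Definition 2.1** *An FFA has states $q_1,\dots,q_N$, a crisp start state, labels $\omega_i\in[0,1]$, continuous input membership functions $I_1,\dots,I_m:U\to[0,1]$, and weights $\theta_{ijk}\in[0,1]$. We require $\max_kI_k(u)=1$ and $\max_i\theta_{ijk}=1$. Its state memberships and its language are*
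$$x_i(wu)=\max_{j,k}\min\big(x_j(w),I_k(u),\theta_{ijk}\big),\qquad \mu(w)=\frac{\sum_i\omega_ix_i(w)}{\sum_ix_i(w)}.$$
*State $q_i$ is occupied after $w$ if $x_i(w)>0$.*

Some state always has membership $1$.

**Definition 2.2** *A digital automaton has a finite state set $Q$, a start state, labels $\omega:Q\to[0,1]$, and an arbitrary transition map $\delta:Q\times U\to Q$. Write $\delta(w)$ for its state after $w$. It computes $\mu$ within $\varepsilon$ if, for some $\gamma>0$,*
$$|\omega(\delta(w'))-\mu(w)|\le\varepsilon\quad\text{whenever }\|w-w'\|\le\gamma .$$

**Definition 2.3** *A recurrent network with $d$ state neurons consists of a continuous map $\Phi:\mathbb R^d\times U\to[0,1]^d$, an initial state $z_0$, and an arbitrary readout $\mathbb R^d\to[0,1]$. An $\eta$-run satisfies $\|z_t-\Phi(z_{t-1},u_t)\|_\infty\le\eta$ at each step. The network stably computes $\mu$ within $\varepsilon$ if, for some $\eta>0$, every $\eta$-run on every string $w$ ends with a readout within $\varepsilon$ of $\mu(w)$.*

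Our lower bounds apply to a wider class.

**Definition 2.4** *A continuous machine of dimension $d$ is a map $z:U^*\to\mathbb R^d$, continuous on the strings of each length, such that $z(wu)$ depends only on $z(w)$ and $u$. Its output is any function of $z(w)$.*

This includes the noise-free operation of gated, multilayer and state-space networks with continuous updates. The number $d$ counts all real values carried from one step to the next.

## 3 Equivalence of the Representations

**Theorem 3.1** *For every fuzzy language $\mu$ and every $\varepsilon\ge0$, the following are equivalent.*

*(a) Some recurrent network stably computes $\mu$ within $\varepsilon$.*

*(b) Some digital automaton computes $\mu$ within $\varepsilon$.*

*(c) In some FFA, every state occupied after any $w$ has a label within $\varepsilon$ of $\mu(w)$.*

*(d) Condition (a) holds for a second-order network*
$$S_i^{(t+1)}=g\Big(-\frac H2+\sum_{j,k}W_{ijk}S_j^{(t)}I_k(u_{t+1})\Big),\qquad g(x)=\frac1{1+e^{-x}},\quad W_{ijk}\in\{0,H\}.$$

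*Moreover, $N$ states in (b) give $N$ states in (c), and $N$ states in (c) give $N$ neurons in (d).*

Proof: (a)⇒(b). Let $Q$ consist of $z_0$ and a finite $\eta/2$-net of $[0,1]^d$, labeled by the readout. Let $\delta(q,u)$ be a net point within $\eta/2$ of $\Phi(q,u)$. Choose $\gamma$ so that changing $u$ by at most $\gamma$ changes each $\Phi(q,u)$, $q\in Q$, by at most $\eta/2$. If $\|w-w'\|\le\gamma$, the digital run on $w'$ is then an $\eta$-run on $w$.

(b)⇒(c). Take a $\gamma/2$-net $u_1,\dots,u_m$ of $U$, and set $I_k(u)=\operatorname{cl}(2-2\|u-u_k\|/\gamma)$. Let $\theta_{ijk}$ be $1$ if $\delta(q_j,u_k)=q_i$, and $0$ otherwise. Every state occupied after $w$ equals $\delta(w')$ for some $w'$ within $\gamma$ of $w$.

(c)⇒(d). Put $\lambda=1/(8Nm)$, $\eta=\lambda/2$ and $H=\frac83\ln(16Nm)$. Set $W_{ijk}=H$ exactly when $\theta_{ijk}>0$, and start from the indicator vector of the start state. We claim that every $\eta$-run satisfies
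$$S_i\ge-\lambda,\qquad x_i=0\Rightarrow S_i\le\lambda,\qquad x_i=1\Rightarrow S_i\ge1-\lambda .$$
Assume this at one step, and sum $S_jI_k$ over the pairs with $\theta_{ijk}>0$. The sum is at most $1/8$ if the new $x_i$ is $0$, and at least $7/8$ if it is $1$. Since $g(-3H/8)\le\lambda/2$, the claim persists. A neuron of largest output therefore belongs to an occupied state, and the readout returns its label.

(d)⇒(a) is immediate. □

**Corollary 3.1** *A fuzzy language can be stably computed within every $\varepsilon>0$ if and only if it is a uniform limit of languages of FFAs.*

Proof: Necessity follows from (c). For sufficiency, we show that an FFA language satisfies (b) for every $\varepsilon>0$. Round its weights and input memberships down to multiples of $1/L$. The membership vector then takes finitely many values.

Since $\max$ and $\min$ are nonexpansive in the maximum norm, the rounded vector for $w'$ is uniformly close to the exact vector for $w$ when $L$ is large and $\|w-w'\|$ is small. The weighted average defining $\mu$ is uniformly continuous on vectors with largest entry $1$. □

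## 4 Network Size

### 4.1 Main Theorem

We will prove the following.

**Theorem 4.1** *There is a constant $C$ such that, for every $n\ge2$, some FFA over two symbols has a language $\mu$ with these properties.*

1. *The FFA has at most $n^C$ states and input membership functions, and $\mu$ is $n^C$-Lipschitz.*
2. *A digital automaton with at most $n^C$ states computes $\mu$ within $1/n$. A second-order network with at most $n^C$ neurons does so stably.*
3. *For every continuous machine $z$ of dimension less than $n$, there are strings $w,w'$ with*
$$z(w)=z(w'),\qquad \mu(w)=0,\qquad\mu(w')=1 .$$

Thus replacing $b$ bits of digital memory by continuous memory requires $2^{\Theta(b)}$ neurons in the worst case. This remains true when the digital error is $2^{-\Omega(b)}$ and the network is allowed any error below $1/2$.

### 4.2 Example

A simple example gives a sharp count at one coarse accuracy. It uses the topological Radon theorem [2]: a continuous map from a simplex of dimension at least $d+1$ to $\mathbb R^d$ identifies two points lying in disjoint faces.

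**Proposition 4.1** *For $N\ge5$, there is a Lipschitz language computed within $1/4$ by an $N$-state digital automaton, for which every continuous machine with error below $1/2$ has dimension at least $N-3$.*

Proof: Let $m=N-2$. The states are the elements of $\mathbb Z_m$, labeled $1/2$, and two absorbing states $q_\pm$, labeled $1/2\pm1/4$. Each input increments a state in $\mathbb Z_m$, with two exceptions. A *pulse* symbol of degree at least $1/2$ resets it to $0$. The symbols $+$ and $-$ send state $0$ to $q_+$ and $q_-$, respectively.

Let $D_\pm(w)$ be the distance from $w$ to the strings that do not end in $q_\pm$. Define
$$\mu(w)=\tfrac12+\tfrac12\operatorname{cl}(4D_+(w)-1)-\tfrac12\operatorname{cl}(4D_-(w)-1).$$
If $\|w-w'\|\le1/4$ and $\delta(w')\ne q_\pm$, the term containing $D_\pm$ vanishes. Hence the automaton computes $\mu$ within $1/4$.

For a probability vector $p\in\mathbb R^m$, let $w(p)$ consist of $m$ pulses with degrees $\min(1,mp_t)$. If $d\le m-2$, Radon's theorem gives $p,p'$ with disjoint supports and $z(w(p))=z(w(p'))$.

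Every string at distance less than $1/2$ from $w(p)$ ends in a state $m-t$ with $p_t>0$, and likewise for $p'$. Append $m$ symbols $\pm$ that route the states belonging to $p$ to $q_+$ and all other states of $\mathbb Z_m$ to $q_-$. The two resulting strings have memberships $1$ and $0$ and the same machine state. □

This argument separates errors $1/4$ and $1/2$ only. To separate $1/n$ from $1/2$, we must make a machine confuse states that are farther and farther apart.

## 5 A Game on Boards

### 5.1 Preliminaries

A *board* is a matrix whose entries are subsets of $\{+,-\}$. The entry $\{+,-\}$ is *full*. In Section 6, a row will be a pair of states that the machine confuses, and a column will be a possible midpoint. A row with no full entry will be a pair whose distance has increased.

Write $X|A$ for the restriction of $X$ to the rows in $A$. Given a map $\pi$ from the rows of $Y$ to the rows of $X$, write $X\succeq Y$ *via $\pi$* if every column $c$ of $X$ has a column $c'$ of $Y$ such that
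$$X(\pi b,c)\subseteq Y(b,c')\quad\text{for all rows }b\text{ of }Y.$$
We say that $c'$ *dominates* $c$. The relation $\succeq$ is transitive, and it allows rows to be copied or deleted.

A *game board* $B$ has three further ingredients.

- Each column has a set of rows called its *block*. Blocks are disjoint and may be empty.
- A starting column $c_0$ is full on its block $A_0$.
- There is a list of *rules*, defined next.

For a column $c$ with nonempty block, let $B^c$ be the board obtained by replacing $c$ with columns $c^{a,\sigma}$, one for each row $a$ of its block and each sign $\sigma$. Column $c^{a,\sigma}$ agrees with $c$, except that its entry in row $a$ is $\{\sigma\}$. A rule is a pair $(c,\pi)$ such that $B^c\succeq B|A$ via $\pi$, where $A$ is the domain of $\pi$.

**Definition 5.1** *In the game of order $n$, the set $L$ of live rows is initially $A_0$. At each turn, the blocks contained in $L$ must have total size at least $n$, or the player loses. The opponent chooses a column $c$ whose block is nonempty and contained in $L$. The player may declare a win if some live row has no full entry in $B^c$. Otherwise the player chooses a rule $(c,\pi)$ and replaces $L$ by $\pi^{-1}(L)$.*

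**Theorem 5.1** *For every power of two $n$, there is a game board with $n^{O(1)}$ rows, columns and rules on which the player wins the game of order $n$ in finitely many turns.*

### 5.2 Duels

A *duel* is a board $X$ with two marked full entries $(a_1,c_1)$ and $(a_2,c_2)$, in distinct rows and columns. For $i=1,2$, its *outcome* $X^i$ replaces $c_i$ by two copies whose entries in row $a_i$ are $\{+\}$ and $\{-\}$.

Let $Z$ have rows $1,\dots,n$ and columns $(j,\sigma)$. The entry of column $(j,\sigma)$ in row $j$ is $\{\sigma\}$, and all other entries are full.

**Lemma 5.1** *For $n\ge2$, there is an ordered list of $O(n^2)$ duels, each with $O(n)$ rows and columns, such that $Z\succeq X_0$ for the first duel $X_0$. Every outcome of a listed duel either has a row with no full entry or is $\succeq$ a later duel.*

Proof: Start from $Z$. While row $1$ has two or more full entries, duplicate it. Mark the first full entry in one copy and the second full entry in the other. After the outcome, keep only the copy that lost a full entry.

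After $\ell$ such duels, all but one of the first $\ell+1$ originally full columns of row $1$ have been split. This stage therefore needs $O(n^2)$ duels in all.

Now row $1$ has exactly one full entry, in a column $c^*=(j,\sigma)$ with $j\ne1$. Row $j$ is not full in that column. Mark $(1,c^*)$ and the first full entry of row $j$. The first outcome leaves row $1$ with no full entry. The second removes a full entry from row $j$, and we repeat until none remains.

A duel in this second stage is determined by $c^*$ and the number of repetitions, which is at most $4n$. Order all duels by stage and step. □

### 5.3 Proof of Theorem 5.1

For $n=1$, use the $1\times1$ full board, with its row as the block.

For $n\ge2$, let $B'$ be a winning board of order $n/2$. We decide each duel by playing on two copies of $B'$ at once. To keep the size polynomial, many duels share the same copies.

**The board.** The *type* of a duel $X$ consists of its entries $X(a_1,c_2)$ and $X(a_2,c_1)$, together with the set
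$$\{(X(a_1,c),X(a_2,c)):c\text{ an unmarked column}\}.$$
There are at most $2^{20}$ types. Build $B$ as follows.

1. For each type that occurs, take two copies of $B'$, with their blocks.
2. For each listed duel $X$, add its unmarked rows and columns. Within the pair of copies of its type, let every row of copy $i$ stand for $a_i$ and every column stand for $c_i$. Among these rows and columns, take all entries from $X$, except those inside a single copy. The entries between the two copies depend only on the type, so this is consistent.
3. Add a set $A_0$ of $n$ rows and a column $c_0$ that is full on $A_0$ and has block $A_0$.

All remaining entries and blocks are empty.

Let $A(X)$ consist of the unmarked rows of $X$ and the starting blocks of its two copies. Mapping the starting block of copy $i$ to $a_i$ gives
$$X\succeq B|A(X). \tag{1}$$
Indeed, unmarked columns dominate themselves, and the starting column of copy $i$ dominates $c_i$.

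Next let $c$ and $a$ be a column and a row of copy $i$ such that $a$ has no full entry in $(B')^c$. Let $a'$ be any row of the other copy, and let $A$ consist of $a$, $a'$ and the unmarked rows of $X$. We claim that
$$B^c|A\succeq X^i. \tag{2}$$
There are five kinds of column to check.

- An unmarked column of $X$ dominates itself.
- A column of copy $i$, including one produced by splitting $c$, is not full at $a$. One of the two halves of $c_i$ dominates it.
- A column of the other copy is dominated by $c_{3-i}$.
- An unmarked column of another duel of the same type is empty on the unmarked rows of $X$. By the definition of type, an unmarked column of $X$ has the same entries at $a$ and $a'$, and dominates it.
- Every other column is empty on $A$.

**The rules.** There are three kinds.

(i) The relations $B^{c_0}|A_0\succeq Z\succeq X_0\succeq B|A(X_0)$ give an opening rule.

(ii) Each rule of $B'$, in each copy, is extended by the identity on all rows outside that copy. The extension is a rule because the rows of a copy agree outside its columns, and its columns agree outside its rows.

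(iii) For each instance of (2) whose outcome has a successor $X'$ in Lemma 5.1, we include the rule given by $B^c|A\succeq X^i\succeq X'\succeq B|A(X')$.

**The strategy.** After the opening rule, the live set is $A(X_0)$. During a duel $X$, it consists of the unmarked rows of $X$ and the live sets of two games of order $n/2$. The required total block size $n$ is therefore available.

Each choice of the opponent advances one of the two games. The player follows the strategy for that game using a rule (ii), which leaves the other game unchanged. Eventually one game is won, say in copy $i$ with row $a$. Choose a live row $a'$ of the other copy.

If $X^i$ has a row with no full entry, then by (2) some live row has no full entry in $B^c$, and the player wins. Otherwise a rule (iii) starts a later duel. Hence the player wins in finitely many turns.

**The size.** The total number of rows and columns satisfies $s(n)\le2^{21}s(n/2)+O(n^3)$, so it is polynomial. The number of rules satisfies $e(n)\le2^{21}e(n/2)+O(n^2s(n)^3)$, so it is polynomial too. □

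## 6 Construction of the Automaton

### 6.1 Preliminaries

We may assume that $n$ is a power of two. Fix the board $B$ of Theorem 5.1 and number its rows $1,\dots,p$. Put $R=n+2$ and $K=2R$.

Graphs are finite and undirected, and $v\sim v'$ means that $v$ and $v'$ are equal or adjacent. A *homomorphism* preserves $\sim$. In the product $D\boxtimes D'$, the relation $\sim$ holds coordinatewise, so distance is the maximum of the coordinate distances.

A *move* from $D$ to $D'$ is a family of vertex maps $f_s$, $s\in[-K,K]$, such that
$$v\sim v',\ |s-s'|\le1\quad\Longrightarrow\quad f_s(v)\sim f_{s'}(v'). \tag{3}$$
A homomorphism is a move that ignores $s$.

Sections 6.2 and 6.3 specify polynomially many *basic graphs* of polynomial size, and polynomially many moves. Let $G$ be the disjoint union of all products of at most four basic graphs. Each specified move may act on the appropriate factors of such a product, fixing the other factors and the rest of $G$. We also allow deleting a factor, permuting factors, and adding a factor at a fixed vertex. Number all the resulting moves $0,\dots,M-1$.

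The digital automaton has states $G\times\mathbb Z_M$ and starts at any fixed vertex with counter $0$. Its first symbol increments the counter. Its second symbol, with degree $x$, applies the move named by the counter with $s=K(2x-1)$ and resets the counter. The automaton has $n^{O(1)}$ states and can execute any sequence of moves. By (3),
$$\|w-w'\|\le\frac1{2K}\quad\Longrightarrow\quad\text{the vertices reached on $w$ and $w'$ are related by }\sim. \tag{4}$$

### 6.2 Stars and Board Graphs

Let $2\le r\le R$, and put $\rho=\rho_+=\lceil r/2\rceil$ and $\rho_-=\lfloor r/2\rfloor$. An *arm* is a path whose vertices have heights $1,2,\dots$. Its first vertex is its *foot* and its last is its *tip*.

The *star* $T(m,r)$ has $m$ arms $(a,i)$, $1\le i\le\rho$, and a hub adjacent to all feet. If $r$ is odd, the feet are also mutually adjacent. Distinct tips have distance exactly $r$.

For a board $X$, the graph $\Gamma_r(X)$ has these vertices:

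- one vertex for each column;
- an arm $(\sigma,a,i)$, $1\le i\le\rho_\sigma$, for each sign $\sigma$ and row $a$;
- two spare feet $o_+$ and $o_-$.

The columns form a clique, and so do all feet of the same sign. Each spare foot is adjacent to every column. The foot $(\sigma,a,1)$ is adjacent to column $c$ exactly when $\sigma\in X(a,c)$.

If row $a$ has no full entry, its two feet are nonadjacent and have no common neighbor. Therefore
$$\text{the two tips of a row with no full entry have distance at least }r+1. \tag{5}$$

Let $E$ be the $1\times1$ full board. Note that $E\succeq B|A_0$.

**Lemma 6.1** *There are homomorphisms of the following kinds.*

1. *$D\to T(m,r)$, taking any given $m$ vertices at pairwise distance at least $r$ to the $m$ tips.*
2. *$T(mm',r)\to T(m,r)\boxtimes T(m',r)$, taking the tips onto all pairs of tips.*
3. *$T(2,r)\to\Gamma_r(E)$, taking the tips onto the tips.*
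4. *If $X\succeq B|A$ via $\pi$, a map $\Gamma_r(X)\boxtimes T(p,r)\to\Gamma_r(B)$ taking the pair of tips $((\sigma,\pi b),b)$ to the tip $(\sigma,b)$, for every $b\in A$.*

Proof: (1) Send a vertex at distance $j<\rho$ from the $a$-th given vertex to $(a,\rho-j)$. Send all others to the hub. The balls involved are disjoint. An edge between two of them is possible only when $r$ is odd, and then both ends map to feet.

(2) Index the arms by pairs, and send $((a,b),i)$ to $((a,i),(b,i))$.

(3) Use the distance from one tip, truncated at $r$, as a position along a path of length $r$ between the tips of $\Gamma_r(E)$.

(4) If the first coordinate is a column, map to a fixed column dominating it. Send $((\sigma,a,i),(b,h))$ to $(\sigma,b,\min(i,h))$ if $b\in A$ and $\pi b=a$. Send every other pair whose first coordinate has sign $\sigma$ to $o_\sigma$.

Consider an edge. If one image has height at least $2$, then $i,h\ge2$. Both ends therefore have the same $\sigma,a,b$, and their image heights differ by at most one.

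Otherwise both images are feet or columns. Two columns are related by $\sim$. Two feet have the same sign, so they are too. A spare foot is adjacent to all columns. Finally, a foot $(\sigma,b,1)$ and a column $c'$ arise only from $(\sigma,\pi b,1)\sim c$, where $c'$ dominates $c$. Then $\sigma\in B(b,c')$, as required. □

The basic graphs include $T(m,r)$ for $m\le np$, together with $\Gamma_r(E)$, $\Gamma_r(B)$ and all $\Gamma_r(B^c)$.

We include the maps of kinds 2 and 3 between these graphs. We include a map of kind 4 for every rule and for $E\succeq B|A_0$. Finally, for $m<n$ and vertices $x,y$ at distance at least $r$ in a basic graph $D$, we include a map of kind 1,
$$T(m,r)\boxtimes D\to T(m+1,r), \tag{6}$$
for the vertices $(\text{tip }1,x),\dots,(\text{tip }m,x),(\text{tip }1,y)$. These are polynomially many maps.

### 6.3 Measurements

A *measurement* of $T(m,r)$ or $\Gamma_r(B)$ reads one number $s_a\in[-K,K]$ for each arm or row index $a$, in order. Let $t_a$ be $s_a$ rounded toward zero. This rounding is odd, and it changes by at most $1$ when $s_a$ changes by at most $1$. Each vertex keeps a small record.

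- A vertex on an arm with index $a$ records $t_a$.
- A column records $(a,\tau)$, where $a$ is the first row of its block with $|t_a|\ge R$ and $\tau$ is the sign of $t_a$. If there is no such row, its record stays blank.
- Hubs and spare feet record nothing.

Write $\varphi_t(v)$ for the vertex $v$ with its final record. The *measured graph* $\widehat D$ has these vertices, with $\varphi_t(v)\sim\varphi_{t'}(v')$ whenever $v\sim v'$ and $\|t-t'\|_\infty\le1$, and no other edges.

Define a graph in the same way after each prefix of the coordinates. Reading the next coordinate is then a move between consecutive graphs. We include these graphs and moves, whose sizes and number are polynomial.

**Lemma 6.2** *Let $t$ be an integer vector with entries in $[-K,K]$ and with $t_{a^*}=K$.*

1. *There is a homomorphism $\widehat{T(m,r)}\to T(m+1,r)$ taking $\varphi_t(\text{tip }a)$ to tip $a$ for each $a$, and $\varphi_{-t}(\text{tip }a^*)$ to tip $m+1$.*
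2. *If $a^*$ lies in the block of $c$, there is a homomorphism $\widehat{\Gamma_r(B)}\to\Gamma_r(B^c)$ taking $\varphi_{\sigma t}(\text{tip }(\sigma,a))$ to tip $(\sigma,a)$ for all $\sigma,a$.*

*All these maps are compositions of homomorphisms from one polynomial list, between graphs of polynomial size.*

Proof: (1) Consider $(a,i)$ with record $y$. Send it to arm $a$ at height $\min(i,\rho-|y-t_a|)$ if this is positive. For $a=a^*$, send it to arm $m+1$ at height $\min(i,\rho-|y+K|)$ if this is positive. These two cases concern disjoint, nonadjacent sets of vertices. Send everything else to the hub.

Along an arm, the image height changes by at most one. An edge leaving an arm has ends that map to feet or to the hub, and it maps to distinct feet only if $r$ is odd. So the map is a homomorphism.

(2) Send $(\sigma,a,i)$ with record $y$ to $(\sigma,a,h)$, where
$$h=\min\big(i,\ \rho_\sigma-|y-\sigma t_a|\big),$$
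if $h\ge1$. Otherwise send it to $o_\sigma$. Spare feet are fixed, and columns other than $c$ forget their records. Send $c$ with record $(a,\tau)$ to $c^{a,\sigma}$, with $\sigma$ chosen so that $\sigma\tau t_a\ge0$. Send $c$ with a blank record to $c^{a^*,+}$.

Edges along arms, between feet and between columns are preserved, as in Lemma 6.1. So are edges between feet and columns, except possibly at the entries changed by splitting $c$. We check those.

An arm vertex of row $a$ adjacent to $c$ with record $(a,\tau)$ has $\tau y\ge R-1$. A vertex mapped to arm $(-\sigma,a)$ has
$$\tau y\le-\sigma\tau t_a+\rho-1<R-1.$$
Hence no such vertex is adjacent to $c$ with that record.

An arm vertex of row $a^*$ adjacent to $c$ with a blank record has $|y|\le R$. A vertex mapped to either arm of row $a^*$ has $|y|\ge K-\rho+1>R$. Again there is no edge.

For the last assertion, fix the source graph and $a^*$. The image of each vertex depends on at most one coordinate of $t$. Supply the coordinates other than $t_{a^*}$ one at a time, using a separate map for each index and each integer value. Let each vertex retain only the coordinate it needs. At each stage, take as edges the images of source edges under a common prefix of coordinates.

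Each step is then a homomorphism. So is the final evaluation, because every $t$ with $t_{a^*}=K$ gives a homomorphism. □

We add this list to the basic graphs and moves. The automaton is now fixed, independently of any continuous machine.

### 6.4 Accumulation of Errors

Fix a continuous machine $z$ of dimension $d<n$.

**Definition 6.1** *A nonempty set $V$ of vertices of $G$ is confused if there are strings $w_v$, $v\in V$, with $\delta(w_v)=(v,0)$ and with all $z(w_v)$ equal.*

Nonempty subsets of confused sets are confused. So are their images under the included homomorphisms, since the same suffix can be appended to every $w_v$. Below, $V'$ denotes a set in other factors, which are left unchanged.

We use the Borsuk–Ulam theorem [11]: a continuous map from a sphere of dimension at least $d$ to $\mathbb R^d$ identifies two antipodal points.

**Lemma 6.3** *Suppose $V\times V'$ is confused, where $V$ lies in a star or in $\Gamma_r(B)$. Let $J$ be a set of at least $n$ arm or row indices. Then there is a vector $t$, with $t_{a^*}=K$ for some $a^*\in J$, such that*
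$$\big(\varphi_t(V)\cup\varphi_{-t}(V)\big)\times V'$$
*is confused.*

Proof: Append the measurement with vector $s$ to each witnessing string. The resulting machine state is the same for all these strings, and it is continuous in $s$. Apply the Borsuk–Ulam theorem to the sphere of vectors supported on $J$ with $\|s\|_\infty=K$. Exchange $s$ and $-s$ if necessary, and round. □

Let $P(m,r)$ be the set of tips of $T(m,r)$. Lemmas 6.3 and 6.2(1) show that, for $n\le m<np$,
$$P(m,r)\times V'\text{ confused}\quad\Longrightarrow\quad P(m+1,r)\times V'\text{ confused}.$$
Repeating this and applying Lemma 6.1(2) gives, for every $m\le p$,
$$P(n,r)\times V'\text{ confused}\quad\Longrightarrow\quad P(m,r)\times P(n,r)\times V'\text{ confused}. \tag{7}$$
Thus $n$ confused tips supply further confused tips without being used up. This is what allows rows to be copied in the game.

**Lemma 6.4** *Let $2\le r<R$, and let $V'$ lie in a basic graph. If $P(n,r)\times V'$ is confused, then so is $\{x,y\}\times P(n,r)\times V'$, for some vertices $x,y$ of a basic graph at distance at least $r+1$.*

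Proof: For a set $L$ of rows, let $\operatorname{Tips}(L)$ contain both tips of each of its rows. We play the game on $B$ while keeping
$$\operatorname{Tips}(L)\times P(n,r)\times V' \tag{8}$$
confused, with first factor in $\Gamma_r(B)$.

To begin, (7) with $m=2$ and Lemma 6.1(3) produce the two tips of $\Gamma_r(E)$. Then (7) with $m=p$ and Lemma 6.1(4) give (8) for $L=A_0$.

At each turn, apply Lemma 6.3 with $J$ the union of the blocks contained in $L$. Treat the column $c$ whose block contains $a^*$ as the opponent's choice. Keep the tips of sign $\sigma$ measured with $\sigma t$, and apply Lemma 6.2(2). Now (8) is confused with first factor in $\Gamma_r(B^c)$.

If the player declares a win, (5) supplies $x$ and $y$. Otherwise the player chooses a rule $(c,\pi)$. Then (7) with $m=p$ and Lemma 6.1(4) restore (8) in $\Gamma_r(B)$ for the live set $\pi^{-1}(L)$.

At most four factors are used at any time. By Theorem 5.1, the player eventually wins. □

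**Lemma 6.5** *The set $P(n,r)$ is confused for every $2\le r\le R$.*

Proof: For $r=2$, start with the singleton $P(1,2)$. Suppose $P(m,2)$ is confused, with $m<n$. Add the factor $\Gamma_2(B)$ at the vertex $c_0$, and apply Lemma 6.3 with $J=A_0$.

The two resulting records of $c_0$ are $(a,+)$ and $(a,-)$ for the same row $a$. These vertices are distinct and nonadjacent, since one requires $t_a\ge R$ and the other requires $t_a\le-R$. The map (6) therefore makes $P(m+1,2)$ confused. Continue until $m=n$.

Now suppose $P(n,r)$ is confused, with $r<R$. Add the factor $P(1,r+1)$. If $P(n,r)\times P(m,r+1)$ is confused, Lemma 6.4 followed by (6) shows that $P(n,r)\times P(m+1,r+1)$ is confused. Continue until $m=n$, and delete the first factor. □

### 6.5 Proof of Theorem 4.1

Let $x,y$ be two fixed tips of $T(n,R)$. Their distance is $n+2$. Label each state with vertex $v$ by
$$\omega(v)=\operatorname{cl}\Big(\frac{\operatorname{dist}(x,v)-1}{n}\Big),$$
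where infinite distance gives label $1$. Adjacent vertices have labels within $1/n$ of each other.

Apply the construction (b)⇒(c) of Theorem 3.1 with $\gamma=1/(4K)$, and let $\mu$ be the language of the resulting FFA. This FFA has $N=n^{O(1)}$ states and $O(n)$ input membership functions. Its state memberships are $O(n)$-Lipschitz and sum to at least $1$, so $\mu$ is $O(nN)$-Lipschitz. This proves part 1.

By (4), the vertices reached on strings within $\gamma$ of $w$ form a clique. That clique contains the vertices of all states occupied after $w$. Hence $\mu(w)$ is a convex combination of its labels and lies within $1/n$ of each of them. The digital automaton therefore computes $\mu$ within $1/n$, and Theorem 3.1 gives the network. This proves part 2.

By Lemma 6.5, there are strings $w,w'$ reaching $x,y$ with $z(w)=z(w')$. Every vertex $v\sim x$ has label $0$, and every vertex $v\sim y$ has label $1$. Thus $\mu(w)=0$ and $\mu(w')=1$. This proves part 3. □

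Adding neurons does not make a crisp representation possible.

**Corollary 6.1** *Suppose a network of any size stably computes this language within $\varepsilon<1/2$, with noise tolerance $\eta<1/2$. Then, at some step of some $\eta$-run, at least $(n-1)/2$ coordinates of $\Phi$ lie in $(\eta,1-\eta)$.*

Proof: After each update, apply $\kappa(x)=\operatorname{cl}\big((x-\eta)/(1-2\eta)\big)$ to every coordinate. Since $|\kappa(x)-x|\le\eta$ on $[0,1]$, this produces $\eta$-runs, and they depend continuously on the input.

Suppose that at most $m$ coordinates of $\Phi$ lie in $(\eta,1-\eta)$ at each step of these runs. Their states after the first input then lie in the $m$-skeleton of the cube. A finite $m$-dimensional complex embeds in $\mathbb R^{2m+1}$ by general position. Assigning the empty string a point outside the image, we obtain a continuous machine of dimension $2m+1$ with error below $1/2$. Theorem 4.1 gives $2m+1\ge n$. □

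## 7 Conclusions

With graded inputs, FFAs characterize the behavior that recurrent networks can approximate stably for all time, and the second-order network with one neuron per state serves as a normal form. Digital automata that tolerate input errors have the same expressive power, but they can use exponentially less memory. No continuous architecture closes this gap, even with unlimited precision and a far larger permitted error.

These are worst-case results. The strings that defeat a network depend on that network and may be very long, so the theorem does not bound its error on typical inputs. We have not optimized the exponent $C$. Proposition 4.1 shows that at accuracy $1/4$ the worst-case number of neurons needed for $N$ states lies between $N-3$ and $N$. Whether a linear lower bound survives when the digital error tends to zero and the network's permitted error stays fixed remains open.
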